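# FedHU: The Exact Communication Price of Unified Clustering in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated learning, attaching workers to distant aggregators can reduce the effect of Non-IID data, but it lengthens every upload. Existing clustering methods handle this conflict heuristically. We determine the optimal trade-off on large planar grids with random label skew and equal cluster sizes. The result covers centralized and decentralized aggregation, in both synchronous and asynchronous modes. Each accuracy requirement defines a band of spatial scales on which label fluctuations must be removed. With $M$ aggregators, $n$ workers per cluster and path-loss exponent $\alpha\ge2$, the least mean completion time that meets a list of requirements is $(1+o(1))\,nc_\alpha(|I|\ln M/(4\pi n))^{\alpha/2}$. Here $|I|>0$ is the length of the union of the bands, and $c_\alpha$ depends only on $\alpha$ and the distribution of label histograms. A polynomial-time algorithm, FedHU, comes arbitrarily close to this value. One of its clusterings works for all four patterns and all small learning rates $\eta$. It lowers the decentralized residual error from order $\eta$ to $\tilde O(\eta^2)$, and the synchronous decentralized training time for accuracy $\varepsilon$ from $\Omega(1/\varepsilon)$ to $\tilde O(1/\sqrt\varepsilon)$.

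**Index Terms**—Federated learning, Hierarchical aggregation, Clustering, Non-IID, Random matching, Hyperuniformity.

## 1 Introduction

Federated learning (FL) trains a model on data that stay on edge devices, called workers [2]. In a hierarchical system, every worker uploads to one aggregator, and the aggregators combine their models through a server or with their neighbors. Either can be done synchronously or asynchronously. Ma et al. [1] name the four resulting patterns CenSyn, CenAsy, DecSyn and DecAsy, and ask how workers should be clustered to serve them. Three factors interact.

- **Upload time.** The workers of a cluster share one uplink in time, and the rate falls with distance.
- **Label skew.** A small cluster cannot reproduce the global label distribution.
- **Inter-cluster pattern.** The same clusters can train well under one pattern and badly under another.

The FedUC algorithm of [1] greedily minimizes an upper bound on the error under completion time constraints. On a grid network, its reported speedup is 1.79× for CenSyn and 7.39× for DecSyn. It has no optimality guarantee, and [1] leaves the influence of the topology to experiments. It has therefore remained open how much clustering can gain, what a given gain costs, and whether one clustering can serve every pattern.

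We answer these questions for large grids. Under the decentralized patterns, the error is governed by label fluctuations over regions that contain many clusters. A good clustering suppresses these fluctuations, a property known as *hyperuniformity* [18], even if every single cluster remains far from IID. Our contributions are as follows.

- We bound the residual errors of CenAsy, DecSyn and DecAsy from above and below, for every clustering (Theorems 2–4). The constants do not depend on the network size.
- We determine, including the leading constant, the least mean completion time that meets any finite list of accuracy requirements (Theorem 5). The lower bound applies even to clusterings chosen with full knowledge of the losses and unlimited computation.
- We attain the bound in polynomial time from label histograms. One clustering, independent of the pattern and the learning rate, gives error $\tilde O(\eta^2)$ under all four patterns, plus $\tilde O(M^{-2})$ under CenAsy. Its cost is optimal for this guarantee (Theorem 6).

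## 2 Related Works

Data-aware association makes the histogram of each cluster close to the global one [3], and the benefit of random grouping is analyzed in [4]. These criteria examine clusters one at a time. The same is true of [1] on a regular grid with equal cluster sizes, where its DecSyn bound reduces to its CenSyn bound. With one worker per aggregator, a sum of per-cluster histogram distances has the same value for every clustering. We show that the DecSyn error nevertheless varies from order $\eta$ to $\tilde O(\eta^2)$.

The bias of decentralized gradient descent is usually bounded through the spectral gap [5]. Versini et al. [6] give its first-order expansion when $\eta$ is at most of the order of the gap, which is $1/M$ on a grid. We also need larger rates, whose relevance is emphasized in [7]. The works [8]–[10] adapt the topology or mixing weights to the data, and [10], [11] observe that the placement of data on a graph matters. They do not determine the cost of changing that placement. Corrected protocols [12], [13] remove the bias with additional state. As in [1], we keep the protocol and optimize the clustering.

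Our methods come from planar random matching. Its logarithmic cost was found by Ajtai, Komlós and Tusnády [14]. The linearization proposed in [15] and justified in [16] gives the constant for quadratic cost. Armegioiu et al. [17] obtained the constant for every power cost as the value of a variational martingale problem. Our $c_\alpha$ is a vector-valued analogue of theirs, and we prove the version we need. Connections between transport and hyperuniformity are studied in [19]–[21]. In our problem no target configuration is prescribed, only selected scales must be corrected, and each worker carries a whole histogram that cannot be split.

TABLE 1: Residual errors. In the last column, $\eta=M^{-a}$ with $0<a<1$.

| Clustering | Mean completion time | CenSyn | CenAsy | DecSyn, DecAsy |
|---|---|---|---|---|
| Nearest aggregator | $O(1)$ | $O(\eta^2)$ | order $1/M$ as $\eta\to0$ (unequal frequencies) | $\Omega(\eta)$ |
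| Any | $o(\ln^{\alpha/2}M)$ | $O(\eta^2)$ | varies | at least $\eta^{1+o(1)}$ |
| FedHU | $\Theta(\ln^{\alpha/2}M)$ | $O(\eta^2)$ | $\tilde O(\eta^2+M^{-2})$ | $\tilde O(\eta^2)$ |

Section 3 sets up the model and Section 4 analyzes the four patterns. Section 5 solves the clustering problem. Section 6 works out consequences, and Section 7 concludes.

## 3 Hierarchical Aggregation on a Planar Network

We describe the data (Section 3.1), the clusterings (Section 3.2) and the training patterns (Section 3.3).

### 3.1 Workers and Labels

The aggregators form the periodic grid $\mathcal S=\mathbb Z_m^2$, where $m$ is a power of two and $M=m^2$. The unit cell around each aggregator contains $n\ge1$ workers, so there are $N=nM$ workers. The cell of worker $i$ is $y_i\in\mathcal S$.

All workers hold equally many samples. Their label histograms $p_i$ over $K$ classes are drawn independently from an arbitrary law that is not a point mass. This includes Dirichlet skew and one class per worker. With class losses $f^{(1)},\dots,f^{(K)}$, put

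$$f_i=\sum_{\nu=1}^Kp_{i\nu}f^{(\nu)},\qquad F=\frac1N\sum_if_i .$$

Write $p_i=\mathbb Ep_i+\mathbf Ph_i$, where $h_i\in\mathbb R^r$ is bounded, has mean zero and has identity covariance. Thus $r\le K-1$ is the rank of the covariance of $p_i$. The components of $h_i$ are $h_i^1,\dots,h_i^r$, and we set $h_i^0=1$.

We let $M\to\infty$ and keep $n$, the histogram law, the class losses and the protocol parameters other than $\eta$ fixed. Positive constants $c,C$ do not depend on $M$, $\eta$ or the clustering. "W.h.p." means with probability tending to one, and $\tilde O$ hides powers of $\ln M$.

### 3.2 Worker Clustering

A *clustering* $\boldsymbol x$ maps workers to aggregators so that each aggregator receives exactly $n$ workers. Let $F_j$ be the average loss in cluster $j$. Let $\Delta_i\in\mathbb Z^2$ be a shortest displacement from $y_i$ to $\boldsymbol x(i)$. The communication-aware clustering ComAw has $\Delta_i=0$ for all $i$.

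An upload over distance $d$ takes time $u(d)$, where $u$ is nondecreasing and $u(d)/d^\alpha\to1$ as $d\to\infty$, for some $\alpha\ge2$. In a suitable time unit, this holds for the Shannon rate with path-loss exponent $\alpha$. The experiments of [1] use $\alpha=4$.

Local training times are bounded. Under time-sharing, the completion time of a cluster is therefore the sum of its upload times plus $O(1)$. Let $\mathcal T(\boldsymbol x)$ be the mean completion time over clusters. For every $\epsilon>0$,

$$|\mathcal T(\boldsymbol x)-n\mathcal D(\boldsymbol x)^\alpha|\le\epsilon\,\mathcal D(\boldsymbol x)^\alpha+C_\epsilon,\qquad \mathcal D(\boldsymbol x)\triangleq\Big(\frac1N\sum_i|\Delta_i|^\alpha\Big)^{1/\alpha}.\tag{1}$$

The *label field* of $\boldsymbol x$ is

$$G(j)=\frac1n\sum_{i:\boldsymbol x(i)=j}h_i-\frac1N\sum_ih_i ,$$

and $G_0$ is the label field of ComAw. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of fields use the uniform probability measure on $\mathcal S$. For $k\in\frac{2\pi}m\mathbb Z^2\cap(-\pi,\pi]^2$, put

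$$\hat G(k)=\frac1M\sum_jG(j)\mathrm e^{-\mathrm ik\cdot j},\qquad \|G\|_{(\beta)}^2=\sum_{k\ne0}|k|^{2\beta}|\hat G(k)|^2 .$$

The *scale* $t(k)<1$ of a nonzero frequency is defined by $|k|^2=M^{-t(k)}$. It corresponds to regions of about $M^{t(k)}$ clusters. Let $\Pi_I$ be the Fourier projection onto the frequencies with $t(k)\in I$. Note that $\mathbb E|\hat G_0(k)|^2=r/N$ for $k\neq0$.

### 3.3 Inter-cluster Aggregation

Between inter-cluster aggregations, cluster $j$ takes $T'$ gradient steps on $F_j$ with learning rate $\eta$. Call this map $\Phi_j$. Gradients are exact except in Remark 1. With equal cluster sizes, the rules of [1] are as follows.

**CenSyn.** The server sets $\mathbf w\leftarrow\frac1M\sum_j\Phi_j(\mathbf w)$, and every cluster model $\mathbf w^j$ becomes $\mathbf w$.

**CenAsy.** When aggregator $j$ reports, $\mathbf w\leftarrow(1-\frac1M)\mathbf w+\frac1M\Phi_j(\mathbf w^j)$, and then $\mathbf w^j\leftarrow\mathbf w$. Aggregator $j$ reports periodically, with arbitrary phase and frequency $\psi_j=\psi(j/m)$. Here $\psi$ is a fixed positive $C^\infty$ function on the unit torus.

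**DecSyn.** All aggregators set $\mathbf w^j\leftarrow\frac15\sum_{j'}\Phi_{j'}(\mathbf w^{j'})$, where $j'$ runs over $j$ and its four neighbors.

**DecAsy.** On its own clock, aggregator $j$ computes $\Phi_j(\mathbf w^j)$ and sends it to its neighbors. It replaces $\mathbf w^j$ by the average of this vector and the four cached ones. Every aggregator acts infinitely often, and messages arrive in order after finite delays.

The *residual error* of a pattern is

$$\delta(\boldsymbol x,\eta)=\limsup_{\text{time}\to\infty}\ \frac1M\sum_j\big(F(\mathbf w^j)-\min F\big).$$

It measures the models that the clusters actually hold. By convexity, our upper bounds also apply to the average of these models.

## 4 Convergence Analysis

We state the assumptions (Section 4.1) and then express the residual errors through the label field (Section 4.2).

### 4.1 Assumptions

**Assumption 1.** *Every class loss is $L$-smooth and $\mu$-strongly convex.*

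**Assumption 2.** *The matrix $\mathbf B(\mathbf w)=[\nabla f^{(1)}(\mathbf w),\dots,\nabla f^{(K)}(\mathbf w)]\mathbf P$ is injective at the minimizer $\mathbf w_\infty$ of $\mathbb Ef_i$.*

Assumption 2 holds if the class gradients at $\mathbf w_\infty$ are affinely independent. It is used only for lower bounds.

The minimizer $\mathbf w^*$ of $F$ is bounded, and

$$g_j\triangleq\nabla F_j(\mathbf w^*)=\mathbf B(\mathbf w^*)G(j).\tag{2}$$

Since $\mathbf w^*\to\mathbf w_\infty$ in probability, w.h.p. all singular values of $\mathbf B(\mathbf w^*)$ lie in $[c,C]$. On this event, the results of this section hold for every clustering and every $\eta\le\eta_0$, where $\eta_0\le1/L$ is a small constant.

### 4.2 Analysis of Residual Errors

**Lemma 1.** *The map $\Phi_j$ is $(1-\eta\mu)$-Lipschitz, the map $\Phi_j-\mathrm{id}$ is $C\eta$-Lipschitz, and*

$$|\Phi_j(\mathbf w)-\mathbf w+\eta T'g_j|\le C\eta(|\mathbf w-\mathbf w^*|+\eta).$$

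*Proof:* Each gradient step is $(1-\eta\mu)$-Lipschitz, and $\Phi_j(\mathbf w)-\mathbf w$ is $-\eta$ times the sum of the gradients at the $T'$ iterates. This gives the first two claims. The iterates stay within $|\mathbf w-\mathbf w^*|+\eta T'|g_j|$ of $\mathbf w^*$, so smoothness gives the third. □

#### 4.2.1 Residual Error of CenSyn

**Theorem 1.** $\delta_{\rm CenSyn}\le C\eta^2$.

*Proof:* The map $\frac1M\sum_j\Phi_j$ is a $(1-\eta\mu)$-contraction. Since $\sum_jg_j=0$, it moves $\mathbf w^*$ by at most $C\eta^2$. Its fixed point is thus within $C\eta$ of $\mathbf w^*$. □

This standard bound is our benchmark for the other patterns.

#### 4.2.2 Residual Error of CenAsy

**Theorem 2.** $c|\langle\psi,G\rangle|-C\eta\le\sqrt{\delta_{\rm CenAsy}}\le C(|\langle\psi,G\rangle|+\eta)$.

*Proof:* Let $\mathbf w_\psi$ minimize $\frac1M\sum_j\psi_jF_j$. By (2), $|\mathbf w_\psi-\mathbf w^*|$ is within constant factors of $|\langle\psi,G\rangle|$. It suffices to show that all models end up within $C\eta$ of $\mathbf w_\psi$.

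Put $\bar{\mathbf w}=((M-1)\mathbf w+\sum_j\mathbf w^j)/(2M-1)$. A report from $j$ changes $\bar{\mathbf w}$ by exactly $(\Phi_j(\mathbf w^j)-\mathbf w^j)/(2M-1)$.

Divide time into frames of length $1/\min\psi$. In frame $q$, aggregator $j$ reports $n_{jq}\in[1,C]$ times. Let $H_q=\frac1M\sum_jn_{jq}F_j$ and $\zeta_q=\sum_{q'<q}\nabla H_{q'}(\mathbf w_\psi)$. Each cumulative report count differs from frequency times elapsed time by at most one, so $|\zeta_q|\le C$.

At the start of frame $q$, let $D_q$ be the diameter of the $M+1$ models. With $\eta'=\eta T'M/(2M-1)$, put

$$E_q=|\bar{\mathbf w}_q+\eta'\zeta_q-\mathbf w_\psi|,\qquad \Xi_q=1+D_q+E_q .$$

Compare the frame with the same frame in which every $\Phi_j$ is the identity. There are at most $CM$ reports. Each adds a perturbation of size at most $C\eta(1+\max_j|\mathbf w^j-\mathbf w_\psi|)/M$. By Gronwall's inequality, the two evolutions differ by at most $C\eta\Xi_q$.

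In the comparison frame, all models stay in the initial convex hull. Each ends with weight at least $(1-1/M)^{CM}\ge c$ on the initial server model. Hence

$$D_{q+1}\le(1-c)D_q+C\eta\Xi_q,\tag{3}$$

$$\bar{\mathbf w}_{q+1}=\bar{\mathbf w}_q-\eta'\nabla H_q(\bar{\mathbf w}_q)+O(\eta D_q+\eta^2\Xi_q).$$

Up to an error of the same order, $\bar{\mathbf w}_q+\eta'\zeta_q$ thus takes a gradient step along $\nabla H_q(\cdot)-\nabla H_q(\mathbf w_\psi)$. Therefore

$$E_{q+1}\le(1-c\eta)E_q+C\eta D_q+C\eta^2\Xi_q .$$

For a large constant $C_1$ and small $\eta_0$, the quantity $V_q=E_q+C_1\eta D_q$ satisfies $V_{q+1}\le(1-c\eta/2)V_q+C\eta^2$. So $\limsup E_q\le C\eta$, and (3) gives $\limsup D_q\le C\eta$. □

Under ComAw with nonconstant $\psi$, the central limit theorem makes $\langle\psi,G_0\rangle$ of order $M^{-1/2}$. Decreasing the learning rate, as suggested in Remark 1 of [1], does not remove this error.

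#### 4.2.3 Residual Error of DecSyn

Define

$$R(G,\eta)^2=\sum_{k\ne0}\Big(\frac{\eta}{|k|^2+\eta}\Big)^2|\hat G(k)|^2 .$$

**Theorem 3.** *DecSyn converges to a fixed point at rate $1-\eta\mu$, and*

$$cR(G,\eta)-C\eta\le\sqrt{\delta_{\rm DecSyn}}\le C(R(G,\eta)+\eta).$$

*Proof:* Let $\mathbf S$ be the five-point averaging operator and $\mathbf A=\mathbf I-\mathbf S$. The eigenvalues of $\mathbf A$ are $\frac25(2-\cos k_1-\cos k_2)$, which is within constant factors of $|k|^2$.

One round acts on the error field $\mathbf z=(\mathbf w^j-\mathbf w^*)_j$ by a $(1-\eta\mu)$-contraction $\mathcal M$. Its fixed point $\mathbf z^*$ has $\|\mathbf z^*\|$ within constant factors of $\sqrt{\delta_{\rm DecSyn}}$. By Lemma 1,

$$\mathcal M(\mathbf z)=\mathbf S\mathbf z-\eta T'\mathbf Sg+\eta\rho(\mathbf z),\qquad\|\rho(\mathbf z)\|\le C(\|\mathbf z\|+\eta).$$

With $\mathbf z^0=-\eta T'(\mathbf A+\eta)^{-1}\mathbf Sg$, this becomes

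$$\mathcal M(\mathbf z)-\mathbf z=(\mathbf A+\eta)(\mathbf z^0-\mathbf z)+\eta(\mathbf z+\rho(\mathbf z)).$$

Taking $\mathbf z=\mathbf z^0$ and using contraction gives $\|\mathbf z^*-\mathbf z^0\|\le C(\|\mathbf z^0\|+\eta)$. Taking $\mathbf z=\mathbf z^*$ and using $\|\eta(\mathbf A+\eta)^{-1}\|\le1$ gives $\|\mathbf z^*-\mathbf z^0\|\le C(\|\mathbf z^*\|+\eta)$. So $\|\mathbf z^*\|+\eta$ and $\|\mathbf z^0\|+\eta$ agree up to constant factors.

Replacing $\mathbf S$ by $\mathbf I$ in $\mathbf z^0$ changes it by at most $\eta T'\|g\|$. Equation (2) completes the proof. □

**Remark 1 (Stochastic gradients).** Suppose the gradients have conditionally centered noise of bounded variance, conditionally independent across workers. A round then adds $\eta\mathbf S\xi$ to $\mathcal M(\mathbf z)$, up to $O(\eta^2)$ in $L^2$. The field $\xi$ is uncorrelated across clusters and rounds. The process $\mathbf o\leftarrow(1-\eta)\mathbf S\mathbf o+\eta\mathbf S\xi$, started at zero, satisfies

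$$\mathbb E\|\mathbf o\|^2\le\frac{C\eta^2}M\sum_k\frac1{|k|^2+\eta}\le C\Big(\frac\eta M+\eta^2\ln M\Big).$$

By Lemma 1, $\mathbf z-\mathbf o$ evolves by $\mathcal M$ up to an $L^2$ error $O(\eta\|\mathbf o\|+\eta^2)$. By contraction, $\limsup\mathbb E\|\mathbf z-\mathbf z^*\|^2$ obeys the same bound as $\mathbb E\|\mathbf o\|^2$. For $\eta\ge1/M$ this is $\tilde O(\eta^2)$, so our DecSyn results also hold for stochastic gradients in that range.

#### 4.2.4 Residual Error of DecAsy

**Theorem 4.** $\delta_{\rm DecAsy}=\delta_{\rm DecSyn}$.

*Proof:* We use the classical argument for asynchronous contractions [22]. Consider all models, caches and messages in transit. Let $D$ be their largest distance from the corresponding values at the DecSyn fixed point. No operation increases $D$, and each new message is within $(1-\eta\mu)D$ of its fixed-point value. After finitely many operations, all caches and then all models have been recomputed from new messages. Thus $D$ shrinks by the factor $1-\eta\mu$ infinitely often. □

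## 5 Optimal Unified Clustering

We state the main results (Section 5.1), define their constant (Section 5.2) and relate it to the network (Section 5.3). We then prove the lower bound (Section 5.4) and give the algorithm that attains it (Sections 5.5 and 5.6).

### 5.1 Problem Formulation

A *requirement* consists of a pattern and exponents $0<\theta<2a$, with $\theta<2$ in the case of CenAsy. It demands $\delta(\boldsymbol x,M^{-a})\le M^{-\theta}$. The exponent $2a$ corresponds to the benchmark $\eta^2$ of Theorem 1. Given a fixed finite list of requirements, consider

$$\textbf{(P)}:\qquad\mathcal T^*=\min\{\mathcal T(\boldsymbol x):\boldsymbol x\text{ meets every requirement}\}.$$

For $\eta=M^{-a}$,

$$\tfrac14M^{-a-|t(k)-a|}\le|k|^2\Big(\frac\eta{|k|^2+\eta}\Big)^2\le M^{-a-|t(k)-a|}.\tag{4}$$

Under ComAw, scale $t$ thus contributes about $M^{-a-|t-a|}$ to the decentralized error. We accordingly define the *band* of a decentralized requirement as

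$$I(a,\theta)=\{t\in(0,1):a+|t-a|<\theta\}.$$

The band of a centralized requirement is empty. Put $\Lambda=\ln M/(4\pi n)$.

**Theorem 5 (Optimal trade-off).** *Let $I$ be the union of the bands of the requirements. Then*

$$\frac{\mathcal T^*}{\Lambda^{\alpha/2}}\longrightarrow n\,c_\alpha|I|^{\alpha/2}\quad\text{in probability}.$$

*The constant $c_\alpha$, defined in Section 5.2, depends only on $\alpha$ and the law of $h_i$, and*

$$r^{\alpha/2}\le c_\alpha\le\Gamma(1+\alpha/2)\,\mathbb E|h_i|^\alpha.\tag{5}$$

*In particular, $c_2=r$. For every $\epsilon>0$, a randomized polynomial-time algorithm finds w.h.p. a feasible clustering with $\mathcal T\le\mathcal T^*+\epsilon\Lambda^{\alpha/2}$.*

**Theorem 6 (One clustering for all patterns).** *Fix $\epsilon>0$. From the histograms and their law, one can compute in polynomial time a clustering that w.h.p. has the following properties.*

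1. *$\mathcal T\le(1+\epsilon)nc_\alpha\Lambda^{\alpha/2}$, and every cluster has completion time $\tilde O(1)$.*
2. *For all $\eta\le\eta_0$, the residual error is $\tilde O(\eta^2)$ under CenSyn, DecSyn and DecAsy. It is $\tilde O(\eta^2+M^{-2})$ under CenAsy.*

*The clustering does not depend on the losses, the pattern, $\eta$ or $\psi$. Conversely, w.h.p. every clustering with property 2 has $\mathcal T\ge(1-\epsilon)nc_\alpha\Lambda^{\alpha/2}$.*

### 5.2 The Constant

Let $I\subseteq(0,1)$ be a nonempty finite union of open intervals. Let $W^1,\dots,W^r$ be independent Gaussian white noises on $I\times[0,\pi)$ with intensity $dt\,d\varphi/\pi$, and write $W^b(\omega)=\int\omega\,dW^b$. We reveal the noises in order of decreasing $t$, from coarse scales to fine ones. Let $h$ be an independent copy of $h_i$. Put

$$\mathbf e(\varphi)=(\cos\varphi,\sin\varphi),\qquad X^0=0,\qquad X^b=W^b(1_I\mathbf e)\quad(1\le b\le r).$$

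A *rectangle* is the product of a compact interval in $I$ and an interval of angles. A *simple gradient* is a finite sum of terms $Z\,W^b(\omega\mathbf e)$. In each term, $\omega$ is the indicator of a rectangle with scale interval $[t_1,t_2]$. The factor $Z$ is a polynomial in the noises of finitely many rectangles whose scale intervals lie strictly above $t_2$. A *simple curl* is a constant vector plus $P^\perp$, where $P$ is a simple gradient and $\perp$ denotes rotation by a right angle.

With $\alpha'=\alpha/(\alpha-1)$, define

$$\kappa(I)=\sup\Big\{\sum_{b=0}^r\mathbb E[X^b\cdot P^b]:\ P^0,\dots,P^r\text{ simple gradients},\ \Big\|\sum_{b=0}^rh^bP^b\Big\|_{L^{\alpha'}}\le1\Big\}.\tag{6}$$

Set $c_\alpha=\kappa((0,1))^\alpha$.

We use three standard facts [23], applied in an orthonormal basis of $L^2[0,\pi)$.

- Every square-integrable function of $W$ is its mean plus a stochastic integral with a predictable integrand.
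- For $p\ge2$, the $L^p$ norm of a stochastic integral is equivalent to the $L^p(\Omega;L^2)$ norm of its integrand.
- Sums of integrands $Z\omega$ as above are dense among predictable integrands in that norm. Indeed, step processes are dense, their intervals can be shortened slightly, and polynomials are dense in Gaussian $L^p$ spaces.

The supremum in (6) is therefore unchanged if each $P^b$ ranges over all square-integrable stochastic integrals with integrands parallel to $\mathbf e$. Concatenating the intervals of $I$ and rescaling gives

$$\kappa(I)^\alpha=c_\alpha|I|^{\alpha/2}.\tag{7}$$

For $I=(0,1)$, the choice $P^b=X^b/\sqrt r$ gives the lower bound in (5). The objective in (6) equals $\mathbb E[(\sum_bh^bX^b)\cdot(\sum_bh^bP^b)]$. Given $h$, the vector $\sum_bh^bX^b$ is Gaussian with covariance $\frac12|h|^2\mathbf I$. Hölder's inequality now gives the upper bound in (5).

For $A=(A^0,\dots,A^r)\in(\mathbb R^2)^{r+1}$, define

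$$|A|_*=\inf\{\|v(h)\|_{L^\alpha}:\ \mathbb E[v(h)h^b]=A^b\text{ for }0\le b\le r\}.$$

This is the least displacement that produces a flow $A^0$ of workers and a flow $A^b$ of the $b$th label component. It is a norm: the function $v=\sum_bh^bA^b$ is admissible, and $|A|_*\ge|A|$ by Bessel's inequality.

**Lemma 2.** *For every $\epsilon>0$, there are simple curls $Y=(Y^0,\dots,Y^r)$ with $(\mathbb E|X+Y|_*^\alpha)^{1/\alpha}\le\kappa(I)+\epsilon$.*

*Proof:* The objective in (6) is a linear functional of $\sum_bh^bP^b\in L^{\alpha'}$ with norm $\kappa(I)$. By the Hahn–Banach theorem, it is represented by some $v=v(W,h)$ with $\|v\|_{L^\alpha}=\kappa(I)$. Put $A^b=\mathbb E[vh^b\mid W]$. Then $\mathbb E|A|_*^\alpha\le\kappa(I)^\alpha$, and each $A^b-X^b$ is orthogonal to all simple gradients.

Write $A^b-X^b$ as a constant plus a stochastic integral, and split the integrand along $\mathbf e$ and $\mathbf e^\perp$. Orthogonality forces the part along $\mathbf e$ to vanish. Hence $A^b-X^b$ is an $L^\alpha$ limit of simple curls. □

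### 5.3 From the Gaussian Model to the Network

Let $\mathcal K$ be the set of frequencies with $0<|k|<1$ and polar angle $\varphi(k)\in[0,\pi)$. Let $\omega$ be bounded, piecewise continuous and zero for $t\notin I$, and write $\omega_k=\omega(t(k),\varphi(k))$. On the continuous torus of side $m$, define

$$W_M^b(\omega)(y)=\frac2{\sqrt\Lambda}\sum_{k\in\mathcal K}\frac{\omega_k}{|k|}\operatorname{Im}\big(\hat G_0^b(k)\mathrm e^{\mathrm ik\cdot y}\big),$$

$$U_M^b(\omega)(y)=-\frac2{\sqrt\Lambda}\sum_{k\in\mathcal K}\frac{\omega_k}{|k|^2}\operatorname{Re}\big(\hat G_0^b(k)\mathrm e^{\mathrm ik\cdot y}\big).$$

A subscript $M$ on an expression in $W$ means that $W$ is replaced by $W_M$. Differentiation gives

$$\nabla U_M^b(\omega)=W_M^b(\omega\mathbf e),\qquad\sqrt\Lambda\operatorname{div}X_M^b=\Pi_IG_0^b.\tag{8}$$

**Lemma 3.** *Fix finitely many functions $\omega$. Collect the corresponding variables in vectors $\mathbf W$ and $\mathbf W_M(y)$.*

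1. *For every continuous $\Theta$ of polynomial growth, $\frac1N\sum_i\Theta(\mathbf W_M(y_i),h_i)\to\mathbb E\,\Theta(\mathbf W,h)$ in probability.*
2. *If $\omega$ vanishes for $t\notin[t_1,t_2]$, then w.h.p. $\|U_M^b(\omega)\|_\infty\le M^{t_2/2}\ln M$ and $\|\nabla^lW_M^b(\omega)\|_\infty\le M^{-lt_1/2}\ln M$ for $l=0,1,2$.*

*Proof:* Different components $b$ are uncorrelated, and

$$\mathbb E\big[W_M^b(\omega)(y)\,W_M^b(\omega')(y')\big]=\frac2{N\Lambda}\sum_{k\in\mathcal K}\frac{\omega_k\omega'_k}{|k|^2}\cos\big(k\cdot(y-y')\big).\tag{9}$$

The frequencies have density $M/(4\pi^2)$, and $|k|^{-2}dk=\frac12\ln M\,dt\,d\varphi$. So for $y=y'$, (9) tends to $\int\omega\omega'\,dt\,d\varphi/\pi$. For independent uniform $y,y'\in\mathcal S$, its mean square is at most $C(N\Lambda)^{-2}\sum_{k\neq0}|k|^{-4}=O(\Lambda^{-2})$.

Each $W_M^b(\omega)(y)$ is linear in the independent bounded vectors $h_i$. Its coefficients are at most $C\Lambda^{-1/2}N^{-1}\sum_{k\ne0}|k|^{-1}=O(\Lambda^{-1/2})$.

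Choose two workers $i,i'$ independently and uniformly. Deleting their own terms changes these linear forms by $o(1)$. By the Lindeberg theorem, $(\mathbf W_M(y_i),h_i)$ and $(\mathbf W_M(y_{i'}),h_{i'})$ converge jointly to independent copies of $(\mathbf W,h)$. Hoeffding's inequality bounds all their moments uniformly. The first two moments of the average in claim 1 therefore converge to $\mathbb E\Theta$ and $(\mathbb E\Theta)^2$.

In claim 2, each field has standard deviation at most $C$ times the stated power of $M$. Apply Hoeffding's inequality on a grid of mesh $M^{-3}$, where the total failure probability is at most $M^C\mathrm e^{-c\ln^2M}$. All first derivatives are deterministically $O(M^2)$, so the bounds extend to the torus. □

To a simple gradient $P=\sum Z\,W^b(\omega\mathbf e)$ we associate the *potential* $\Psi=\sum Z_MU_M^b(\omega)$. In each term, the scales of $Z$ exceed $t_2$ by a fixed amount, and $t_1>0$. The product rule, (8) and Lemma 3 give, w.h.p.,

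$$\|\nabla\Psi-P_M\|_\infty+\|\nabla^2\Psi\|_\infty\le M^{-c},\qquad\|\nabla\Psi\|_\infty=\tilde O(1).\tag{10}$$

The frequencies of $Z_M$ are negligible relative to those of $U_M^b(\omega)$. For large $M$, all scales of $\Psi$ therefore lie in a fixed compact subset of $I$.

### 5.4 Lower Bound for Every Clustering

*Proof of the lower bound in Theorem 5:* We may assume $I\ne\varnothing$. Choose $P^0,\dots,P^r$ that are admissible in (6) and have value at least $\kappa(I)-\epsilon$. Let $\Psi^b$ be their potentials, and let the compact set $I'\subset I$ contain all their scales. The events used below depend only on the labels, so the argument covers all feasible clusterings at once.

Let $\boldsymbol x$ be feasible. By Theorems 3 and 4, each decentralized requirement gives $R(G,M^{-a})^2\le CM^{-\theta}$. The set $I'$ is a finite union of compact sets, each contained in one band. Hence (4) yields $\|\Pi_{I'}G\|_{(-1)}\le M^{-c}$, and

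$$|\langle\Psi^b,G^b\rangle|\le\|\nabla\Psi^b\|\,\|\Pi_{I'}G\|_{(-1)}=o(1)\qquad(b\ge1).$$

By (8) and Parseval's identity, $\langle\Psi^b,G_0^b\rangle=-\sqrt\Lambda\langle\nabla\Psi^b,X_M^b\rangle$. Now consider

$$\Sigma=\frac1N\sum_i\sum_{b=0}^rh_i^b\big(\Psi^b(y_i+\Delta_i)-\Psi^b(y_i)\big).$$

The term $b=0$ vanishes because every aggregator keeps $n$ workers. By Lemma 3 and (10), w.h.p.

$$\Sigma=\sum_{b\ge1}\langle\Psi^b,G^b-G_0^b\rangle\ge(\kappa(I)-2\epsilon)\sqrt\Lambda .$$

Taylor's formula, Hölder's inequality and Lemma 3 also give

$$\Sigma\le\mathcal D\Big(\frac1N\sum_i\Big|\sum_bh_i^b\nabla\Psi^b(y_i)\Big|^{\alpha'}\Big)^{1/\alpha'}+CM^{-c}\mathcal D^2\le(1+\epsilon)\mathcal D+CM^{-c}\mathcal D^2 .$$

Either $\mathcal D>\Lambda$ or the last term is $o(1)$. In both cases, $\mathcal D\ge(\kappa(I)-C\epsilon)\sqrt\Lambda$. Equations (1) and (7) finish the proof. □

### 5.5 The FedHU Algorithm

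Fix $I$ and a small $\epsilon>0$. Take $Y$ from Lemma 2. Write $Y^b=\mathbf y^b+(P^b)^\perp$ with $\mathbf y^b$ constant, and let $\Psi^b$ be the potential of $P^b$. Define the flows

$$J^b=\sqrt\Lambda\big(X_M^b+\mathbf y^b+(\nabla\Psi^b)^\perp\big),\qquad0\le b\le r.\tag{11}$$

For $\alpha=2$ one can take $Y=0$. By (8),

$$\operatorname{div}J^0=0,\qquad\operatorname{div}J^b=\Pi_IG_0^b\quad(b\ge1).\tag{12}$$

By Lemma 3 and (10), there is $C_0\ge1$ such that w.h.p.

$$\|J\|_\infty\le(\ln M)^{C_0},\qquad\|\nabla J^0\|_\infty\le M^{-c},\qquad\Big(\frac1M\sum_j|J(j)|_*^\alpha\Big)^{1/\alpha}\le(\kappa(I)+2\epsilon)\sqrt\Lambda.\tag{13}$$

We must realize these flows with indivisible workers and exact cluster sizes. A fixed relative error in the flows would improve the residual error by only a constant factor. We therefore realize them approximately inside small blocks, and then randomize so that the error in each block has mean exactly zero.

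Partition the grid into square *blocks* of side $s$, the least power of two above $(\ln M)^{C_0+2}$. A *rearrangement* of a block $B$ permutes its workers among its seats, with $n$ seats per aggregator. Write $\operatorname{av}_B$ for the average over the workers of $B$.

**Lemma 4.** *W.h.p. the following holds for every block $B$ and every $A\in(\mathbb R^2)^{r+1}$ with $|A|\le s/\ln M$. One can efficiently find a rearrangement of $B$ whose displacements $d_i$ satisfy*

$$\big|(\operatorname{av}_Bd_ih_i^b-A^b)_{b=1}^r\big|\le\epsilon|A|+C_\epsilon,\qquad(\operatorname{av}_B|d_i+A^0|^\alpha)^{1/\alpha}\le|A|_*+\epsilon|A|+C_\epsilon .$$

*Proof:* **Displacement rule.** There is $\gamma=\gamma(\epsilon)\ge1$ with the following property. For every $A$, some function $v$ satisfies $\mathbb E[v(h)h^b]=A^b$ for all $b$ and $\|v\|_{L^\alpha}\le|A|_*+\epsilon|A|/2$. Its supremum and Lipschitz constant are at most $\gamma|A|$ on a fixed ball containing the support of $h$.

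To obtain $\gamma$, take a fine finite net of the sphere $|A|=1$. At each net point, approximate a nearly optimal function by a Lipschitz one. For any nearby $A$, correct the moments by adding a small affine function of $h$. Extend by homogeneity.

**Types.** Choose $\epsilon'>0$ small in terms of $\epsilon$ and $\gamma$. Couple $h$ with a uniform index $\tau\in\{1,\dots,Q\}$ so that $\mathbb E|h-\bar h_\tau|\le\epsilon'$, for suitable $Q$ and points $\bar h_1,\dots,\bar h_Q$ in the ball. Give each worker a type $\tau_i$, drawn from the conditional law given $h_i$.

Split the blocks into square tiles of side $l$, a constant power of two. Call a tile *good* if it contains at least $n'=\lceil(1-\epsilon')nl^2/Q\rceil$ workers of every type. Choose $l$ so that a tile is bad with probability at most $\epsilon'/(2Q)$. By Hoeffding's inequality and a union bound, w.h.p. every block has at most a fraction $\epsilon'/Q$ of bad tiles and satisfies $\operatorname{av}_B|h_i-\bar h_{\tau_i}|\le2\epsilon'$. This event does not depend on $A$.

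**Polygons.** Round the vectors $v(\bar h_\tau)-\frac1Q\sum_{\tau'}v(\bar h_{\tau'})$ to vectors $v_\tau\in l\mathbb Z^2$ that still sum to zero. The rounding errors are $O(Ql)$. From each tile $z_1$ of $B$, form the closed polygon $z_{\tau+1}=z_\tau+v_\tau$, $1\le\tau\le Q$. Keep it if all its tiles are good and lie in $B$. For each kept polygon and each $\tau$, move $n'$ workers of type $\tau$ from $z_\tau$ to $z_{\tau+1}$.

A tile is the $\tau$th vertex of at most one polygon, so no worker is used twice. Each visit of a polygon removes and brings $n'$ workers, so the arrivals can take the vacated seats. This defines a rearrangement.

**Estimates.** Polygons have diameter $o(s)$, so at most a fraction $\epsilon'+o(1)$ of them are discarded. Thus at most a fraction $3\epsilon'$ of the workers are unused. The used workers are equally divided among the types, and each has

$$d_i=v(\bar h_{\tau_i})-A^0+O(\gamma\epsilon'|A|+Ql).$$

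Replacing $h_i$ by $\bar h_{\tau_i}$, and then $\bar h_\tau$ by $h$, gives

$$\operatorname{av}_Bd_ih_i^b=\mathbb E[(v(h)-A^0)h^b]+O(\gamma\epsilon'|A|+Ql).$$

The expectation equals $A^b$ for $b\ge1$. Similarly, Minkowski's inequality gives

$$(\operatorname{av}_B|d_i+A^0|^\alpha)^{1/\alpha}\le\|v\|_{L^\alpha}+O\big(\gamma(\epsilon')^{1/\alpha}|A|+Ql\big).$$

Taking $\epsilon'$ small proves both claims. □

The *dipole* of a block is $\mathbf q_B=(\operatorname{av}_B\Delta_ih_i^b)_{b=1}^r$, where $\Delta_i$ is the final displacement of worker $i$. Let $J_B$ be the average of $J$ over the aggregators of $B$, and put $J_B^+=(J_B^b)_{b=1}^r$.

**Algorithm 1** Hyperuniform Clustering (FedHU)

> **Input:** label vectors $h_i$, set of scales $I$, tolerance $\epsilon$
> 1. Compute the flows (11).
> 2. By bipartite matching, find a permutation $\sigma$ of $\mathcal S$ with $|\sigma(j)-j-J^0(j)|\le2$ for all $j$.
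> 3. For each block $B$, independently:
>    - Put $\varrho=4\sqrt r(\epsilon|J_B|+C_\epsilon)$. Apply Lemma 4 to the $4r$ vectors $A$ obtained from $J_B$ by adding $\pm\varrho$ to one scalar coordinate of $J_B^+$.
>    - Compute the dipole of each of these rearrangements when followed by $\sigma$.
>    - Draw one rearrangement, with probabilities chosen so that $\mathbb E\mathbf q_B=J_B^+$.
> 4. Assign the workers now seated at $j$ to aggregator $\sigma(j)$.

The curls, the net and the types are finite objects that do not depend on $M$. The running time is therefore polynomial in $M$.

**Lemma 5.** *W.h.p., FedHU returns a clustering with*

$$\max_i|\Delta_i|\le2s,\qquad\mathcal D\le(\kappa(I)+C\epsilon)\sqrt\Lambda,\qquad\|G-(G_0-\Pi_IG_0)\|_{(-2)}\le Cs^3 .$$

*Proof:* Condition on the labels and types. Assume (13), the event of Lemma 4, and $|\operatorname{av}_Bh_i|\le(\ln M)/s$ for all blocks. The last event holds w.h.p. by Hoeffding's inequality.

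**Step 2 is feasible.** We use an argument of Lax [24]. Since $\operatorname{div}J^0=0$, the time-one flow of $J^0$ preserves area. By (13), it moves every point of cell $j$ by $J^0(j)+o(1)$. The areas of overlap between images of cells and cells form a doubly stochastic matrix. Its support contains a permutation, and this permutation satisfies the bound in step 2.

**Step 3 is feasible.** For each candidate rearrangement, $\Delta_i=d_i+J_B^0+O(1)$. Also $|J_B^0|\,|\operatorname{av}_Bh_i|\le1$. Take $C_\epsilon$ in the algorithm large enough to absorb these terms and the constant of Lemma 4. The candidate's dipole then differs from $(A^b)_{b\ge1}$ by at most

$$\epsilon(|J_B|+\varrho)+C_\epsilon<\varrho/\sqrt{2r},$$

provided $\epsilon<1/(4\sqrt r)$. Every unit vector in $\mathbb R^{2r}$ has inner product at least $1/\sqrt{2r}$ with some signed coordinate vector. So no hyperplane separates $J_B^+$ from the $4r$ dipoles, and it lies in their convex hull.

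**Cost.** We have $|\Delta_i|\le\sqrt2s+\|J^0\|_\infty+2\le2s$. By Lemma 4, every candidate satisfies

$$(\operatorname{av}_B|\Delta_i|^\alpha)^{1/\alpha}\le(1+C\epsilon)|J_B|_*+C'_\epsilon .$$

The inequalities of Minkowski and Jensen, together with (13), give the bound on $\mathcal D$.

**Label field.** Let $\chi$ be a real function on $\mathcal S$, and let $\partial\chi$ be its vector of forward differences. Fix a corner $z_B$ of each block. Let $H_B$ be the largest second difference of $\chi$, in absolute value, within distance $5s$ of $z_B$. These neighborhoods have bounded overlap, so $\sum_BH_B^2\le CM\|\chi\|_{(2)}^2$. Hence

$$\sum_BH_B\le\frac{CM}s\|\chi\|_{(2)}.\tag{14}$$

For a worker $i$ and an aggregator $j$ of block $B$, summing differences along lattice paths gives

$$\chi(y_i+\Delta_i)-\chi(y_i)=\partial\chi(z_B)\cdot\Delta_i+O(s^2H_B),\qquad\partial\chi(j)=\partial\chi(z_B)+O(sH_B).$$

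The Fourier symbols of $\partial$ and $\nabla$ differ by $O(|k|^2)$, and $\|J\|_\infty\le s$. Therefore

$$\langle\chi,\operatorname{div}J^b\rangle=-\langle\partial\chi,J^b\rangle+O(s\|\chi\|_{(2)}).$$

Combining these estimates with (14),

$$\langle\chi,G^b-G_0^b+\operatorname{div}J^b\rangle=\frac{s^2}M\sum_B\partial\chi(z_B)\cdot(\mathbf q_B^b-J_B^b)+O(s^3\|\chi\|_{(2)}).\tag{15}$$

Write the first term on the right as $\langle\chi,\mathcal N\rangle$. The $M/s^2$ vectors $\mathbf q_B^b-J_B^b$ are independent, centered and of size $O(s)$. Thus $\mathbb E|\hat{\mathcal N}(k)|^2\le C|k|^2s^4/M$, and

$$\mathbb E\|\mathcal N\|_{(-2)}^2\le\frac{Cs^4}M\sum_{k\ne0}|k|^{-2}\le Cs^4\ln M .$$

By Markov's inequality, $\|\mathcal N\|_{(-2)}\le s^3$ w.h.p. Take the supremum over $\|\chi\|_{(2)}\le1$ in (15), and use (12). □

### 5.6 Optimality of FedHU

*Proof of the upper bound in Theorem 5:* Choose $\epsilon$ so small that $\theta+\epsilon<2a$ for every requirement. Let $I^+$ be the union of $(1-\epsilon,1)$ and the sets $I(a,\theta+\epsilon)$ of the decentralized requirements. Then $|I^+|\le|I|+C\epsilon$.

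Run FedHU on $I^+$. By Lemma 5, (1) and (7), its cost has the required limit as $\epsilon\to0$. Its label field is $G=G'+G''$, where $G'=G_0-\Pi_{I^+}G_0$ and $\|G''\|_{(-2)}=\tilde O(1)$. It remains to check the requirements.

For a decentralized requirement, $R(G'',\eta)\le\eta\|G''\|_{(-2)}=\tilde O(M^{-a})$. Every frequency of $G'$ has $a+|t(k)-a|\ge\theta+\epsilon$, including those with $t(k)\le0$. By (4),

$$\mathbb ER(G',\eta)^2\le M^{-\theta-\epsilon}\,\frac rN\sum_{k\ne0}|k|^{-2}\le CM^{-\theta-\epsilon}\ln M .$$

Markov's inequality and Theorems 3 and 4 give $\delta\le M^{-\theta}$ w.h.p.

For CenAsy, smoothness of $\psi$ gives $\|\psi\|_{(2l)}\le C_l\|\mathbf A^l\psi\|\le C'_lM^{-l}$ for every integer $l\ge1$. With $l=1$, we get $|\langle\psi,G''\rangle|=\tilde O(M^{-1})$. All frequencies of $G'$ satisfy $|k|^2\ge M^{-1+\epsilon}$, so $|\langle\psi,G'\rangle|=O(M^{-l\epsilon})$. Take $l\ge1/\epsilon$ and apply Theorem 2.

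CenSyn requirements follow from Theorem 1. □

*Proof of Theorem 6:* Run FedHU on $I=(0,1)$ with a sufficiently small tolerance. Property 1 follows from Lemma 5, (1) and (7).

The field $G_0-\Pi_IG_0$ is bounded in norm and has only frequencies $|k|\ge1$. Hence $\|G\|_{(-2)}=\tilde O(1)$. This gives $R(G,\eta)=\tilde O(\eta)$ for all $\eta$, and $|\langle\psi,G\rangle|=\tilde O(M^{-1})$. Property 2 follows from Theorems 1–4.

Conversely, property 2 implies the DecSyn requirement with $a=1$ and any fixed $\theta\in(1,2)$. Its band is $(2-\theta,1)$. Apply Theorem 5 and let $\theta\uparrow2$. □

## 6 Performance Evaluation

The comparisons in this section are analytical.

### 6.1 The Price of a Given Gain

Consider a decentralized pattern with $\eta=M^{-a}$ and $0<a\le1/2$. To reach error $\eta/\mathcal G$, with gain $\mathcal G=M^{\theta-a}$ and $a<\theta<2a$, one must clear a band of length $2(\theta-a)$. Theorem 5 gives

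$$\mathcal T^*=(1+o(1))\,nc_\alpha\Big(\frac{\ln\mathcal G}{2\pi n}\Big)^{\alpha/2}.$$

For $\alpha=2$ and full-rank skew, the leading term is $\frac{K-1}{2\pi}\ln\mathcal G$. It does not depend on the cluster size, the losses or the strength of the skew. For $\alpha=4$ and one uniformly random class per worker, (5) gives $(K-1)^2\le c_4\le2(K-1)^2$.

The band is centered on regions of $1/\eta$ clusters, so the cheapest clustering depends on the learning rate. For requirements with disjoint bands, the values of $(\mathcal T^*)^{2/\alpha}$ add to leading order. Centralized requirements add nothing at that order.

### 6.2 Comparison of Training Time

**Corollary 1.** *Let $\varepsilon=M^{-\theta}$ with $0<\theta<1$. Start DecSyn from a fixed model $\mathbf w_0\ne\mathbf w_\infty$, and let each exchange between neighbors take constant time. W.h.p. the following hold.*

1. *With the clustering of Theorem 6 and a suitable constant learning rate, the error is at most $\varepsilon$ from time $\tilde O(\varepsilon^{-1/2})$ onward.*
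2. *With ComAw, every constant learning rate $\eta\le\eta_0$ whose residual error is at most $\varepsilon$ needs $\Omega(1/\varepsilon)$ rounds to reach that error.*

*Proof:* For claim 1, take $\eta=\sqrt\varepsilon/(\ln M)^C$ with $C$ large. By Theorems 3 and 6, $\tilde O(1/\eta)$ rounds suffice, and each lasts $\tilde O(1)$.

For claim 2, note that $4R(G_0,\eta)^2\ge\sum_{0<|k|^2\le\eta}|\hat G_0(k)|^2$. For $\eta\ge\varepsilon$, this sum is $1/N$ times the squared norm of an orthogonal projection of $(h_i)_i$ of rank $\Theta(\eta M)$. Its mean is $\Theta(\eta)$ and its variance is $O(\eta/M)$.

Apply Chebyshev's inequality at $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and use monotonicity. W.h.p., $R(G_0,\eta)^2\ge c\eta$ throughout $[\varepsilon,\eta_0]$. For small $\eta_0$, Theorem 3 gives $\delta\ge c\eta$ on this interval, which forces $\eta\le C\varepsilon$. By Lemma 1, the average model moves only $O(\eta)$ per round, and it starts at constant distance from $\mathbf w^*$. □

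### 6.3 Uniformly Deployed Workers

Suppose that the $N$ positions are independent and uniform on the torus, and independent of the labels. Equalizing the cluster sizes then already costs mean completion time of order $(\ln M)^{\alpha/2}$ [14], [17].

Perform that matching first, without looking at the labels, and then run FedHU on the resulting seats. The labels on the seats are still independent, so the error bounds of Theorem 6 hold. By Minkowski's inequality, the total cost keeps the same order. In this deployment, serving all four patterns costs only a constant factor more than equalizing the cluster sizes.

## 7 Conclusion

We have determined the asymptotically optimal trade-off between completion time and Non-IID error for hierarchical FL on planar grids. The price depends on the requirements only through the total length of the scales that must be cleared. FedHU attains this price, and one of its clusterings serves all four inter-cluster patterns.

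The results assume strongly convex losses, independent label histograms and equal cluster sizes. They are asymptotic, and we have not optimized the logarithmic factors in the error bounds. The sharp constant concerns the mean completion time. For a common deadline on all clusters, our lower bound still applies and FedHU meets a polylogarithmic deadline, but the optimal deadline remains open.

## References

[1] Q. Ma, Y. Xu, H. Xu, J. Liu, and L. Huang, "FedUC: A unified clustering approach for hierarchical federated learning," *IEEE Transactions on Mobile Computing*, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] N. Mhaisen, A. Awad, A. Mohamed, A. Erbad, and M. Guizani, "Optimal user-edge assignment in hierarchical federated learning based on statistical properties and network topology constraints," *IEEE Transactions on Network Science and Engineering*, 2021.

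[4] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *AAAI*, 2022.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *ICML*, 2020.

[6] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[7] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," arXiv:2206.03093, 2022.

[8] A. Bellet, A.-M. Kermarrec, and E. Lavoie, "D-Cliques: Compensating NonIIDness in decentralized federated learning with topology," arXiv:2104.07365, 2021.

[9] B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec, "Refined convergence and topology learning for decentralized SGD with heterogeneous data," arXiv:2204.04452, 2022.

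[10] Y. Dandi, A. Koloskova, M. Jaggi, and S. U. Stich, "Data-heterogeneity-aware mixing for decentralized learning," arXiv:2204.06477, 2022.

[11] L. Palmieri, L. Valerio, C. Boldrini, A. Passarella, M. Conti, and J. Kertész, "How network topology and data heterogeneity shape decentralized learning: A spectral analysis," arXiv:2611.26104, 2026.

[12] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM Journal on Optimization*, vol. 25, 2015.

[13] W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton, "Hierarchical federated learning with multi-timescale gradient correction," in *NeurIPS*, 2024.

[14] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[15] S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro, "Scaling hypothesis for the Euclidean bipartite matching problem," *Physical Review E*, vol. 90, 2014.

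[16] L. Ambrosio, F. Stra, and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probability Theory and Related Fields*, vol. 173, 2019.

[17] V. Armegioiu, M. Goldman, F. Grotto, and D. Trevisan, "Exact asymptotics for the 2D Euclidean random matching problem," arXiv:2609.08717, 2026.

[18] S. Torquato and F. H. Stillinger, "Local density fluctuations, hyperuniformity, and order metrics," *Physical Review E*, vol. 68, 2003.

[19] M. Huesmann and T. Leblé, "The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes," arXiv:2404.18588, 2024.

[20] D. Dereudre, D. Flimmel, M. Huesmann, and T. Leblé, "(Non)-hyperuniformity of perturbed lattices," arXiv:2405.19881, 2024.

[21] M. A. Klatt, G. Last, L. Lotz, and D. Yogeshwaran, "Invariant transports of stationary random measures: Asymptotic variance, hyperuniformity, and examples," arXiv:2506.05907, 2025.

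[22] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[23] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999, Chapters IV and V.

[24] P. D. Lax, "Approximation of measure preserving transformations," *Communications on Pure and Applied Mathematics*, vol. 24, 1971.
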